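\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\less}{\lambda_{\mathrm{ess}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{Convergence of adaptive compression methods\\
without genericity assumptions on the operators}
\author{Claude}
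\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptively compressed exchange (ACE) iteration computes the lowest $n$
eigenpairs of $A+B$ while applying $B$ only $n$ times per step. Lin and Lindsey
proved that it converges from almost every initial guess for \emph{almost every}
pair of Hermitian matrices with $B$ negative definite. We prove this for
\emph{every} such pair, even when there is no spectral gap. The result also holds
on a separable Hilbert space, for $A$ bounded below and $B$ bounded and strictly
negative, provided that the $n$ eigenvalues computed in the first step lie below
the essential spectrum of $A+B$. The exceptional initial guesses lie on countably
many Lipschitz hypersurfaces. When there is a gap, we prove a non-asymptotic bound
with the sharp rate on an explicit neighborhood of the solution. For matrices with
a gap, the same rate holds from a random initial guess with probability $1-\delta$,
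with a problem-dependent prefactor polynomial in $1/\delta$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Hartree-Fock theory and in hybrid density functional theory, most of the
computing time goes into applying the Fock exchange operator. Linearizing the
equations gives an eigenvalue problem
\begin{equation}\label{eq:eig}
  (A+B)v_i=\lambda_iv_i,\qquad i=1,\dots,n,
\end{equation}
for the lowest $n$ eigenvalues. Here $A$ is a differential operator, or a
discretization of one, and is cheap to apply. The exchange operator $B$ is bounded,
negative and expensive. The ACE method of Lin~\cite{Lin} replaces $B$ by
\[
  \underline B[Q]=BV(V^*BV)^{-1}V^*B,
\]
where $Q$ is the orthogonal projector onto the current approximate eigenspace and
the columns of $V$ are a basis of that space. The lowest $n$ eigenvectors of
$A+\underline B[Q]$ give the next projector.

Lin and Lindsey~\cite{LL} analyzed this iteration for matrices with $B$ negative
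definite and $\lambda_{n+1}>\lambda_n$. They found the asymptotic local rate, and
they proved global convergence from almost every initial guess for almost every
pair $(A,B)$. Their global proof excludes pairs for three reasons. All eigenvalues
of $A+B$ must be simple, the compressed operator must have a gap at every fixed
point, and $A$ must avoid a null set produced by the transversality theorem. The
first condition fails for any Hamiltonian with two noncommuting unitary symmetries,
and the third is not explicit. In this paper we remove all three conditions, as
well as the spectral gap and the restriction to finite dimension.

Let $\mc H$ be a separable Hilbert space over $\KK=\mathbb R$ or $\mathbb C$, with
$1\le n<\dim\mc H\le\infty$. We make the following \emph{standing assumptions}.
\begin{itemize}
\item $A$ is self-adjoint and bounded below.
\item $B$ is bounded and self-adjoint, and $\ip{v}{Bv}<0$ for all $v\ne0$. We write
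$B\prec0$. The inverse of $B$ need not be bounded.
\end{itemize}
Write $\lambda_i\{T\}$ for the $i$-th min-max value of $T$, and set
\[
  H=A+B,\qquad H_Q=A+\underline B[Q],\qquad \lambda_i=\lambda_i\{H\},\qquad
  \less=\inf\sigma_{\mathrm{ess}}(H)\in(-\infty,\infty].
\]
Let $\mc D$ be the manifold of rank-$n$ orthogonal projectors, and let
\[
  \mc O=\{Q\in\mc D:\lambda_n\{H_Q\}<\less\}.
\]
This is an open set. It is all of $\mc D$ if $\lambda_n\{A\}<\less$, and in
particular for matrices and for $A$ with compact resolvent.

A \emph{successor} of $Q\in\mc O$ is the projector onto the span of orthonormal
eigenvectors of $H_Q$ with eigenvalues $\lambda_1\{H_Q\},\dots,\lambda_n\{H_Q\}$.
Successors lie in $\mc O$ again. An \emph{orbit} is a sequence
$P^{(0)},P^{(1)},\dots$ in $\mc O$ in which each term is a successor of the previous
one, so ties may be broken in any way. A \emph{fixed point} is a projector that is
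one of its own successors. A \emph{solution} is the projector onto the span of
orthonormal eigenvectors of $H$ with eigenvalues $\lambda_1,\dots,\lambda_n$. If the
gap $g=\lambda_{n+1}-\lambda_n$ is positive, there is exactly one solution $P$, and
we put
\[
  \gamma=\frac{\norm B}{\norm B+g}.
\]
Finally, a subset of $\mc D$ is \emph{thin} if in every chart it is covered by
countably many Lipschitz hypersurfaces. In finite dimension a thin set has Hausdorff
codimension at least one, and hence measure zero. In any dimension, the span of $n$
independent nondegenerate Gaussian vectors avoids a given thin set almost surely
(Lemma~\ref{lem:thin}).

We prove three theorems, of which the second is the main one.

\begin{theorem}[Non-asymptotic local convergence]\label{thm:local}
Suppose that $g>0$ and that $\eta:=\lambda_{n+1}-\lambda_n\{H_{P^{(0)}}\}>0$. Then
the orbit of $P^{(0)}$ is unique, and in the Frobenius norm
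\[
  \norm{P^{(k)}-P}_F\le\sqrt{\frac{\norm B+g}{\eta}}\;\gamma^k\,\norm{P^{(0)}-P}_F
  \qquad\text{for all }k\ge0.
\]
Moreover, $\eta\ge g-\norm B\,\norm{P^{(0)}-P}^2$ for every $P^{(0)}\in\mc D$.
\end{theorem}

\begin{theorem}[Global convergence for every pair]\label{thm:global}
Let $(A,B)$ be any pair satisfying the standing assumptions.
\begin{enumerate}
\item[(i)] Every orbit converges in norm to a fixed point, and this fixed point
commutes with $H$. The convergence is geometric, with constants that may depend on
the orbit.
\item[(ii)] There is a thin set $\mc E$ such that every orbit starting in
$\mc O\setminus\mc E$ converges to a solution. If $g>0$, such an orbit satisfies
$\norm{P^{(k)}-P}_F=O(\gamma^k)$.
\end{enumerate}
In particular, for every pair of Hermitian or real symmetric matrices with
$B\prec0$, the iteration converges to a solution from almost every initial guess.
\end{theorem}

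\begin{theorem}[Random initial guess]\label{thm:random}
Suppose that $\dim\mc H<\infty$ and $g>0$, and let $P^{(0)}$ be uniformly
distributed on $\mc D$. There are $C,q>0$, depending only on $A,B,n$, such that for
every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
  \norm{P^{(k)}-P}_F\le C\delta^{-q}\gamma^k\qquad\text{for all }k\ge0.
\]
\end{theorem}

\begin{remark}[Sharpness]
Let $n=1$ in the following examples.

(a) The hypothesis $B\prec0$ cannot be weakened to $B\preceq0$, where the
compression is defined with a pseudoinverse. Take $A=\diag(0,2,2)$ and
$B=-\diag(0,1,3)$, so that $P=e_3e_3^*$. For all $Q$ near $e_2e_2^*$, the matrix
$H_Q$ is near $\diag(0,1,2)$ and annihilates $e_1$. Hence an open set of initial
guesses is sent to $e_1e_1^*$, where the iteration stays.

(b) The exceptional set can be a hypersurface. For $A=0$ the iteration is the power
method for $B$. If $g>0$ and $\KK=\mathbb R$, it fails on the hypersurface of lines
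orthogonal to $v_1$.

(c) Let $H=\diag(0,g)$ and $B=-bI$. The derivative of the iteration at $P$ is
multiplication by $\gamma$, so the rate cannot be improved. If $b>g$, then
$e_2e_2^*$ is a wrong fixed point with $\eta=0$.
\end{remark}

\begin{remark}[Scope]
Like the theorems of~\cite{LL}, ours concern the linear problem~\eqref{eq:eig} with
exact inner solves. A particular initial guess, such as the lowest eigenspace of
$A$, can be exceptional. The constants in Theorem~\ref{thm:local} are explicit and
involve neither $\norm A$ nor the dimension. Those in Theorem~\ref{thm:random} are
not explicit.
\end{remark}

\subsection{Applicability to the undiscretized problem}

On $L^2(\mathbb R^3)$, the exchange operator of orbitals $\psi_j\in H^1$ has kernel
$-\sum_j\psi_j(x)\overline{\psi_j(y)}/|x-y|$. It is Hilbert-Schmidt by Hardy's
inequality, so it has no bounded inverse. However, $-\ip v{Bv}$ is the sum of the
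Coulomb energies of the functions $\overline{\psi_j}v$. Thus $B\prec0$ whenever
$\sum_j|\psi_j|^2>0$ almost everywhere. In this case Theorems~\ref{thm:local}
and~\ref{thm:global} apply to the linearized Hartree-Fock operator itself. The set
$\mc O$ contains all solutions as soon as $\lambda_n<\less$.

\subsection{Related work}

To our knowledge, the results of~\cite{LL} are the strongest published ones for this
iteration. From that paper we take eigenvalue monotonicity, the derivative formulas,
and the plan of combining instability of wrong fixed points with real analyticity.
Hu, Jiang, Lin, Wen and Yuan~\cite{Hu} study a regularized variant with a larger
compression space. Their global result is that the Riemannian gradient tends to
zero, which does not identify the eigenspace that is reached.

Saddle avoidance by means of a local stable set and its preimages is developed
in~\cite{Lee,PP,MB}. We use the countable covering argument of~\cite{PP} for
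non-isolated saddles. The general theorem of Mu\c{s}at and Boumal~\cite{MB} assumes
that the map is $C^1$ near its fixed points and that preimages of null sets are null.
For ACE the first assumption can fail, and the second was known only for almost
every pair. Smania~\cite{Sm} uses derivatives with dense range to show that stable
sets in Banach spaces are negligible, and we use dense range for the same purpose.

The eigenvalue ratio in Section~\ref{sec:local} is the one that Knyazev and
Neymeyr~\cite{KN} use for preconditioned inverse iteration. The residual bounds
there are of classical Temple-Kato type~\cite{Par}. Section~\ref{sec:conv} follows
the pattern of \L ojasiewicz arguments, which Levitt~\cite{Lev} applied to
Hartree-Fock algorithms. Du et al.~\cite{Du} showed for gradient descent that the
times spent near successive saddles can grow geometrically. Our proof of
Theorem~\ref{thm:random} allows for this effect.

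\subsection{Outline of the paper}

Section~\ref{sec:ace} collects basic facts about the compression.
Sections~\ref{sec:local}, \ref{sec:global} and~\ref{sec:random} prove
Theorems~\ref{thm:local}, \ref{thm:global} and~\ref{thm:random}, respectively. The
appendices prove two standard auxiliary lemmas.

\section{Adaptive compression method}\label{sec:ace}

Put $M=-B$, $L=M^{1/2}$, $b=\norm B$ and $Q^\perp=I-Q$. The operator $L$ is injective
and has dense range. We regard elements of $\mc H^m$ as maps $\KK^m\to\mc H$. Given
$Q\in\mc D$, choose a basis $V$ of $\im Q$ with $V^*MV=I$. Then
\[
  H_Q=A-MVV^*M=H+D_Q,\qquad D_Q:=M-MVV^*M.
\]
Since $LV$ has orthonormal columns,
\begin{equation}\label{eq:D}
  \ip x{D_Qx}=\min_{v\in\im Q}\norm{L(x-v)}^2.
\end{equation}
Consequently
\begin{equation}\label{eq:order}
  0\preceq D_Q\preceq bQ^\perp,\qquad \ker D_Q=\im Q,\qquad H\preceq H_Q\preceq A.
\end{equation}
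By the min-max principle, the spectra of $A$ and $H_Q$ below $\less$ consist of
isolated eigenvalues of finite multiplicity. We write $\ind$ for the largest
dimension of a subspace on which a Hermitian form is negative definite.

If $\im Q\subset\dom H$, let $\theta_1(Q)\le\dots\le\theta_n(Q)$ be the Ritz values
of $H$ on $\im Q$. If $Q'$ is a successor of $Q$, then $H_{Q'}=H$ on $\im Q'$ and
$H\preceq H_Q$. This gives the eigenvalue monotonicity of~\cite{LL}:
\begin{equation}\label{eq:mono}
  \lambda_i\le\lambda_i\{H_{Q'}\}\le\theta_i(Q')\le\lambda_i\{H_Q\},
  \qquad i=1,\dots,n.
\end{equation}
In particular $Q'\in\mc O$.

Let $R\in\mc D$, and let $U$ be an orthonormal basis of $\im R$. The \emph{chart at
$R$} assigns to $X\in(\im R^\perp)^n$ the projector onto the span of $U+X$. These
charts make $\mc D$ a second countable real-analytic Hilbert manifold, and
$Q\mapsto D_Q$ is analytic in operator norm. If $V^*MV=I$ and $V$ moves with velocity
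$X\in\mc H^n$, then differentiating $MV(V^*MV)^{-1}V^*M$ shows that $H_Q$ moves with
velocity
\begin{equation}\label{eq:Hdot}
  \dot H=-D_QXV^*M-MVX^*D_Q.
\end{equation}
On the open set
\[
  \mc W=\{Q\in\mc O:\lambda_n\{H_Q\}<\lambda_{n+1}\{H_Q\}\}
\]
the successor is unique, and we denote it by $\FF(Q)$. It is a Riesz projector of
$H_Q$, so $\FF:\mc W\to\mc D$ is analytic.

\section{Local convergence analysis}\label{sec:local}

In this section $g>0$. We shift $A$ so that $\lambda_n=0$ and $\lambda_{n+1}=g$, and
we set
\[
  t(x)=\frac{x}{g-x}\quad(0\le x<g),\qquad
  e(Q)=\sum_{i=1}^n\big(\theta_i(Q)-\lambda_i\big).
\]
Since $H$ has no spectrum in $(0,g)$,
\begin{equation}\label{eq:temple}
  \ip{Hw}{(H-g)w}\ge0\qquad\text{for }w\in\dom H.
\end{equation}
We show that each of the last two inequalities in~\eqref{eq:mono} contracts the
error.

\subsection{Two half-steps}

\begin{lemma}\label{lem:half1}
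Let $s>0$ and $0\preceq D\preceq s$, and suppose that $m:=\lambda_n\{H+D\}<g$. Let
$Q'$ project onto the lowest $n$ eigenvectors of $H+D$, and let
$\phi=\sum_{i\le n}(\lambda_i\{H+D\}-\lambda_i)$. Then
\[
  t(\theta_n(Q'))\le\frac{s}{s+g}\,t(m),\qquad e(Q')\le\frac{s}{s+g-m}\,\phi.
\]
\end{lemma}

\begin{proof}
Let $w_i$ be orthonormal Ritz vectors of $H$ in $\im Q'$, with Ritz values
$\theta_i$. Put $d_i=\ip{w_i}{Dw_i}$ and $r_i=(H-\theta_i)w_i$. Since $\im Q'$ is
invariant under $H+D$, we have $r_i=-Q'^\perp Dw_i$. Hence
\[
  \norm{r_i}^2\le sd_i,\qquad \theta_i+d_i\le m,\qquad \phi=e(Q')+\sum_id_i.
\]
By~\eqref{eq:temple}, $\theta_n(g-\theta_n)\le\norm{r_n}^2\le sd_n$. The function $t$
is increasing and convex, so
\[
  t(m)\ge t(\theta_n)+\frac{g\,d_n}{(g-\theta_n)^2}\ge\Big(1+\frac gs\Big)t(\theta_n).
\]

For the second claim, note that $\ind(H-g)=n$ and that $H-g$ is negative definite on
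$\im Q'$. So the form $H-g$ is nonnegative on the vectors that are orthogonal to
$\im Q'$ with respect to this form. Splitting $x\in\dom H$ accordingly gives
\[
  \ip x{(H-g)x}\ge-\sum_i\frac{|\ip{(H-g)w_i}{x}|^2}{g-\theta_i}.
\]
Sum over an orthonormal basis of $\im P$, and use Bessel's inequality together with
$\norm{(H-g)w_i}^2=(g-\theta_i)^2+\norm{r_i}^2$. The result is
\[
  e(Q')\le\sum_i\frac{\norm{r_i}^2}{g-\theta_i}\le\frac{s\,(\phi-e(Q'))}{g-m},
\]
which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:half2}
Suppose that $\im Q\subset\dom H$ and $\theta:=\theta_n(Q)<g$. Then
\[
  t(\lambda_n\{H_Q\})\le\gamma\,t(\theta),\qquad
  \sum_{i\le n}\big(\lambda_i\{H_Q\}-\lambda_i\big)\le\frac{b}{b+g-\theta}\,e(Q).
\]
\end{lemma}

\begin{proof}
For $s>0$ let $m(s)=\lambda_n\{H+sQ^\perp\}$ and
$\phi(s)=\sum_{i\le n}(\lambda_i\{H+sQ^\perp\}-\lambda_i)$. These functions are
Lipschitz, and $0\le m(s)\le\theta$ and $\phi(s)\le e(Q)$. By~\eqref{eq:order} it
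suffices to bound $t(m(b))$ and $\phi(b)$.

By Rellich's theorem~\cite[Ch.~VII]{Kato}, isolated eigenvalues of $H+sQ^\perp$ of
finite multiplicity and their eigenvectors can locally be chosen analytic in $s$.
So for almost every $s$ there is a unit vector $w$ with $Hw=mw-sQ^\perp w$ and
$m'=\norm{Q^\perp w}^2$. Inserting $w$ into~\eqref{eq:temple} gives
\[
  m(g-m)\le s(s+g-2m)\,m'\le s(s+g)\,m'.
\]
This says that $(1+g/s)\,t(m(s))$ is nondecreasing. Comparing $s=b$ with $s\to\infty$
proves the first claim.

Let $Q_s$ project onto the lowest $n$ eigenvectors of $H+sQ^\perp$. Then
$\phi'=\Tr(Q_sQ^\perp)$, so $e(Q_s)=\phi-s\phi'$. Lemma~\ref{lem:half1} with
$D=sQ^\perp$ gives
\[
  s\phi'\ge\frac{g-\theta}{s+g-\theta}\,\phi.
\]
Thus $(1+(g-\theta)/s)\,\phi(s)$ is nondecreasing, and the second claim follows in
the same way.
\end{proof}

\subsection{Non-asymptotic convergence rate}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
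By~\eqref{eq:mono} and~\eqref{eq:order}, the orbit stays in $\mc W$, so it is unique.
Define
\begin{align*}
  x_{2k}&=\lambda_n\{H_{P^{(k)}}\}, &
  \varepsilon_{2k}&=\sum_{i\le n}\big(\lambda_i\{H_{P^{(k)}}\}-\lambda_i\big),\\
  x_{2k+1}&=\theta_n(P^{(k+1)}), & \varepsilon_{2k+1}&=e(P^{(k+1)}).
\end{align*}
The two lemmas give $t(x_{j+1})\le\gamma t(x_j)$ and
$\varepsilon_{j+1}\le b\,\varepsilon_j/(b+g-x_j)$ for all $j\ge0$. Let $t_0=t(x_0)$,
so that $1+t_0=g/\eta$. Since $g-x_j=g/(1+t(x_j))\ge g/(1+\gamma^jt_0)$, we have
\[
  \frac{b}{b+g-x_j}\le\gamma\,\frac{1+\gamma^jt_0}{1+\gamma^{j+1}t_0}.
\]
The product of these factors telescopes, and so
$\varepsilon_j\le(g/\eta)\gamma^j\varepsilon_0$.

Next, $H\succeq HP+gP^\perp$ and $HP\preceq0$, so
$e(Q)\ge g\Tr(P^\perp Q)=\frac g2\norm{Q-P}_F^2$. Using $\im P$ as a trial space for
$H_{P^{(0)}}\preceq H+b(P^{(0)})^\perp$ gives
\[
  \varepsilon_0\le\tfrac b2\norm{P^{(0)}-P}_F^2,\qquad x_0\le b\norm{P^{(0)}-P}^2.
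\]
The second inequality is the lower bound on $\eta$. For $k\ge1$, taking $j=2k-1$
yields
\[
  \norm{P^{(k)}-P}_F^2\le\frac b\eta\,\gamma^{2k-1}\norm{P^{(0)}-P}_F^2,
\]
and $b/\gamma=b+g$. The case $k=0$ holds because $\eta\le g$.
\end{proof}

\section{Global convergence analysis}\label{sec:global}

\subsection{Outline of the proof}

We no longer assume that $g>0$. Without genericity there are three obstacles.

First, fixed points can form continua, so small steps do not imply convergence.
Section~\ref{sec:conv} shows that the steps decay geometrically.

Second, the iteration can be multivalued and discontinuous at a wrong fixed point.
In Section~\ref{sec:lin} we linearize the equation that relates a projector to its
successor, which remains smooth.

Third, the iteration might send an open set into the stable set of a wrong fixed
point. Section~\ref{sec:gap} shows that ties occur only on a thin set.
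Section~\ref{sec:nondeg} shows that the derivative of $\FF$ has dense range outside
a thin set. For this we cover $\mc W$ by connected open sets and construct a point in
each of them at which the derivative can be analyzed.

We use the following facts, which are proved in Appendix~\ref{app:thin}. Manifolds
are second countable and modeled on separable real Hilbert spaces. Countable unions
of thin sets are thin, so by Lindel\"of's theorem a locally thin set is thin.

\begin{lemma}\label{lem:thin}
\begin{enumerate}
\item[(a)] If the derivative of a $C^1$ map has dense range at every point, then
preimages of thin sets are thin.
\item[(b)] The zero set of a real-analytic function on a connected manifold is thin,
unless the function vanishes identically.
\item[(c)] A thin set has empty interior. A thin subset of a Hilbert space is null
for every nondegenerate Gaussian measure. The span of $n$ independent nondegenerate
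Gaussian vectors in $\mc H$ almost surely avoids a given thin subset of $\mc D$.
\end{enumerate}
\end{lemma}

\subsection{Global convergence to a fixed point}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{thm:global}(i)]
For $k\ge1$, let $w_1^{(k)},\dots,w_n^{(k)}$ be orthonormal eigenvectors of
$H_{P^{(k-1)}}$ that span $\im P^{(k)}$, with eigenvalues
$\mu_i^{(k)}=\lambda_i\{H_{P^{(k-1)}}\}$. Put
\[
  f_k=\sum_i\theta_i(P^{(k)}),\qquad d_k=\Tr\big(D_{P^{(k-1)}}P^{(k)}\big),\qquad
  r_i^{(k)}=(H-\mu_i^{(k)})w_i^{(k)}=-D_{P^{(k-1)}}w_i^{(k)}.
\]
By~\eqref{eq:mono} and~\eqref{eq:order}, for $k\ge2$,
\begin{equation}\label{eq:descent}
  f_k+d_k=\sum_i\mu_i^{(k)}\le f_{k-1},\qquad \sum_i\norm{r_i^{(k)}}^2\le b\,d_k.
\end{equation}
Each $\mu_i^{(k)}$ decreases to a limit $\nu_i<\less$. Also $d_k\to0$, and $f_k$
decreases to $f_\infty=\sum_i\nu_i$. Since $r_i^{(k)}\to0$, the number $\nu_i$ lies
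in the spectrum of $H$. It is therefore an isolated eigenvalue of finite
multiplicity.

Below, $k$ is large and the constants $C$ do not depend on $k$. Let $z_i^{(k)}$ be
the component of $w_i^{(k)}$ orthogonal to $\ker(H-\nu_i)$. The spectral theorem
gives $\norm{z_i^{(k)}}\le C\norm{r_i^{(k)}}$. Omitting superscripts,
\[
  \ip{w_i}{(H-\nu_i)w_i}=\ip{z_i}{r_i}+(\mu_i-\nu_i)\norm{z_i}^2\le C\norm{r_i}^2.
\]
Summing over $i$ gives $f_k-f_\infty\le Cd_k\le C(f_{k-1}-f_k)$. Hence
$f_k-f_\infty$ and $d_k$ decay geometrically.

It remains to bound the steps, although $L^{-1}$ may be unbounded. The space
$\mc X=\sum_i\ker(H-\nu_i)$ is finite-dimensional and $L$ is injective, so
\[
  \norm x\le C\big(\norm{Lx}+\dist(x,\mc X)\big)\qquad\text{for all }x\in\mc H.
\]
Moreover $\dist(v,\mc X)\le C\sqrt{d_k}\,\norm v$ for $v\in\im P^{(k)}$. Let
$w=w_i^{(k)}$. By~\eqref{eq:D} there is $v\in\im P^{(k-1)}$ with
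$\norm{L(w-v)}^2\le d_k$. Therefore
\[
  \norm{w-v}\le C\sqrt{d_k}+C\sqrt{d_{k-1}}\,\big(1+\norm{w-v}\big).
\]
For large $k$ the last term can be absorbed into the left side. This gives
\[
  \norm{P^{(k)}-P^{(k-1)}}_F^2
  =2\sum_i\dist\big(w_i^{(k)},\im P^{(k-1)}\big)^2\le C(d_k+d_{k-1}).
\]
So $P^{(k)}$ converges geometrically to some $R\in\mc D$.

Along a subsequence, the $w_i^{(k)}$ converge to orthonormal vectors
$u_i\in\ker(H-\nu_i)$, which span $\im R$. Thus $R$ commutes with $H$, and
$H_Ru_i=\nu_iu_i$. By continuity $\lambda_i\{H_R\}=\nu_i$, so $R$ is a fixed point.
\end{proof}

\subsection{Linearization around fixed points}\label{sec:lin}

\begin{lemma}\label{lem:cone}
Let $R$ be a fixed point that is not a solution, and let $E=(\im R^\perp)^n$ be the
space of its chart. There are a coordinate ball $\mc N\subset\mc O$ about $R$, a
splitting $E=E^u\oplus E^s$ with $E^u\ne0$, an equivalent norm
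$|X|=\max(|X^u|,|X^s|)$, and $\rho>1$ with the following property. Suppose that
$Q_1,Q_2\in\mc N$ have successors $Q_1',Q_2'\in\mc N$. Let $\Delta$ be the difference
of the coordinates of $Q_1,Q_2$, and let $\Delta'$ be that of $Q_1',Q_2'$. Then
\begin{equation}\label{eq:cone}
  |\Delta^u|>|\Delta^s|\quad\Longrightarrow\quad
  |\Delta'^u|>|\Delta'^s|\ \text{ and }\ |\Delta'|\ge\rho|\Delta|.
\end{equation}
If $\dim\mc H<\infty$, then also $|\Delta|\le C|\Delta'|$ for all such pairs.
\end{lemma}

\begin{proof}
Since $H=H_R$ on $\im R$, we may choose the basis $U$ of the chart so that
$HU=U\Lambda$, where $\Lambda=\diag(\nu_1,\dots,\nu_n)$ and $\nu_i=\lambda_i\{H_R\}$.
Let $Q$ and a successor $Q'$ have coordinates $X$ and $X'$. Then
$(H+D_Q)(U+X')=(U+X')Z$ for some matrix $Z$, and $D_Q(U+X')=D_Q(X'-X)$. Applying
$U^*$ gives $Z=\Lambda+U^*D_Q(X'-X)$. Applying $R^\perp$ then gives
\begin{equation}\label{eq:relation}
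  HX'-X'\Lambda+(R^\perp-X'U^*)D_Q(X'-X)=0.
\end{equation}

Let $D=D_R$ act on $E$ column by column, and define a self-adjoint operator on $E$ by
\[
  \Omega X=HX-X\Lambda+2DX.
\]
Because $R$ is a fixed point, $H+D\succeq\nu_n$ on $\im R^\perp$. Hence
$\Omega\succeq D\succeq0$. As $D$ is injective on $E$, so is $\Omega$. The essential
spectrum of $\Omega$ is bounded below by $\less-\nu_n>0$. So $\Omega$ has a bounded
inverse, whether or not $H_R$ has a gap. With $T=\Omega^{-1}D$,
equation~\eqref{eq:relation} becomes
\begin{equation}\label{eq:implicit}
  (I-T)X'=TX+N(X,X'),
\end{equation}
where $N(X,X')=\Omega^{-1}\big[D-(R^\perp-X'U^*)D_Q\big](X'-X)$. The map
$N:E\times E\to E$ is analytic, and its derivative vanishes at the origin.

The nonzero spectrum of $T$ equals that of the self-adjoint operator
$\widetilde T=\Omega^{-1/2}D\Omega^{-1/2}$, and $0\preceq\widetilde T\preceq I$. The
spectral subspace of $\widetilde T$ for $(\frac12,1]$ has dimension
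\[
  \ind(\Omega-2D)=\sum_i\ind\big((H-\nu_i)|_{\im R^\perp}\big).
\]
This is finite because $\nu_n<\less$. It is positive, since otherwise
$H\succeq\nu_n$ on $\im R^\perp$ and $R$ would be a solution. Let $E^u$ and $E^s$ be
the Riesz subspaces of $T$ for the parts of its spectrum in $(\frac12,1]$ and
$[0,\frac12]$.

The spectral radius of $(I-T)^{-1}T$ on $E^s$ is at most $1$, and that of
$T^{-1}(I-T)$ on $E^u$ is less than $1$. So there are $1<\rho_1<\rho<\rho_2$ and
equivalent norms on $E^s$ and $E^u$ in which these two operators have norms at most
$\rho_1$ and $1/\rho_2$. Fix $\epsilon>0$. If $\mc N$ is small enough, subtracting two
instances of~\eqref{eq:implicit} gives
\begin{align*}
  |\Delta^u|&\le\rho_2^{-1}|\Delta'^u|+\epsilon(|\Delta|+|\Delta'|),\\
  |\Delta'^s|&\le\rho_1|\Delta^s|+\epsilon(|\Delta|+|\Delta'|).
\end{align*}
Suppose that $|\Delta^u|>|\Delta^s|$ and that $\epsilon$ is small. The first line
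gives $|\Delta'|\ge\rho|\Delta|>0$. The second then gives
$|\Delta'^s|\le\big((\rho_1+\epsilon)/\rho+\epsilon\big)|\Delta'|<|\Delta'|$. This
proves~\eqref{eq:cone}.

In finite dimension $T$ is invertible. The last claim then follows by applying
$T^{-1}$ to~\eqref{eq:implicit} and shrinking $\mc N$.
\end{proof}

\subsection{The gap of the compressed operator}\label{sec:gap}

\begin{proposition}\label{prop:gap}
The set $\mc O\setminus\mc W$ is thin.
\end{proposition}

\begin{proof}
Say that $Q$ is in \emph{general position} if, for all eigenspaces $\mc A$ of $A$ and
$\mc B$ of $H$ with eigenvalues below $\less$, each of the maps
\[
  V^*M:\mc A\to\KK^n,\qquad Q^\perp:\mc B\to\im Q^\perp
\]
is injective or surjective. There are countably many such eigenspaces, all of finite
dimension. Each condition says that a Gram determinant, polynomial in $V$, is
nonzero. Each holds for some $V$, where for the first map we use that $M$ is
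injective. By Lemma~\ref{lem:thin}(b,c), projectors in general position are dense.

For $Q\in\mc O\setminus\mc W$, the set
$J(Q)=\{i:\lambda_i\{H_Q\}=\lambda_n\{H_Q\}\}$ is finite and contains $n$ and $n+1$.
There are countably many such sets. So it suffices to show, for each $J$, that
$\{Q:J(Q)=J\}$ is thin near each of its points $Q_0$. On a connected neighborhood of
$Q_0$ in $\mc O$, the eigenvalues with indices in $J$ stay separated from the rest of
the spectrum. Their Riesz projector $\Pi_Q$ is analytic, and so is
\[
  h(Q)=|J|\Tr(H_Q^2\Pi_Q)-\big(\Tr H_Q\Pi_Q\big)^2.
\]
This function vanishes exactly when these eigenvalues coincide. By
Lemma~\ref{lem:thin}(b), we need only exclude $h\equiv0$.

Suppose then that $H_Q\Pi_Q=\mu(Q)\Pi_Q$ throughout the neighborhood. Fix a point $Q$
of it in general position. Put $\mu=\mu(Q)$ and $\mc X=\im\Pi_Q$, so that
$\dim\mc X\ge2$. Differentiation gives $\Pi_Q\dot H\Pi_Q=\dot\mu\,\Pi_Q$. Take
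$X=ya^*$ in~\eqref{eq:Hdot}, with $y\in\mc H$ and $a\in\KK^n$. Then
\[
  -2\re\big(\ip{D_Qx}{y}\,a^*V^*Mx\big)=\dot\mu\norm x^2
  \qquad\text{for all }x\in\mc X.
\]
Some nonzero $x\in\mc X$ satisfies $a^*V^*Mx=0$, so $\dot\mu=0$ for all $y$ and $a$.
Given $x\in\mc X$, choose $y=D_Qx$ and $a=V^*Mx$ to see that $D_Qx=0$ or $V^*Mx=0$. A
vector space is not a union of two proper subspaces, so there are two cases.

\emph{Case 1: $V^*M=0$ on $\mc X$.} Then $\mc X\subset\mc A:=\ker(A-\mu)$. The map
$V^*M:\mc A\to\KK^n$ is not injective, so it is surjective. On $\mc A$ we have
$\ip x{(H_Q-\mu)x}=-\norm{V^*Mx}^2$, which is negative definite on a subspace of
dimension $n$. Hence $\lambda_n\{H_Q\}<\mu$, a contradiction.

\emph{Case 2: $D_Q=0$ on $\mc X$.} Then $\mc X\subset\im Q\cap\mc B$, where
$\mc B:=\ker(H-\mu)$. The map $Q^\perp:\mc B\to\im Q^\perp$ is not injective, so it is
surjective. In particular $\dim\mc H<\infty$. On $\mc B$ we have
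$\ip x{(H_Q-\mu)x}=\ip x{D_Qx}$, which is positive definite on a subspace of
dimension $\dim\mc H-n$. Hence $\lambda_{n+1}\{H_Q\}>\mu$, again a contradiction.
\end{proof}

\subsection{Nondegeneracy of the iteration map}\label{sec:nondeg}

We first reduce the question to an $n\times n$ matrix. For $Q\in\mc W$ and a basis
$V$ of $\im Q$, let
\[
  G=(V^*MV)^{-1}V^*M\,\FF(Q)\,V.
\]
Its eigenvalues $\zeta_1,\dots,\zeta_n$ do not depend on the basis. Define
\[
  \chi(Q)=\Big|\prod_i\zeta_i\prod_{i,j}(\zeta_i+\bar\zeta_j-1)\Big|^2
  =\big|\det G\,\det(G\otimes I+I\otimes\bar G-I)\big|^2.
\]
This function is real-analytic on $\mc W$. Let $\mc R=\{Q\in\mc W:\chi(Q)\ne0\}$.

\begin{lemma}\label{lem:dense}
The derivative of $\FF$ has dense range at every $Q\in\mc R$.
\end{lemma}

\begin{proof}
Normalize $V^*MV=I$. Let $Q'=\FF(Q)$, and let $W=[w_1,\dots,w_n]$ be an orthonormal
basis of $\im Q'$ with $H_Qw_i=\mu_iw_i$. By first order perturbation theory, the
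velocity of $\FF(Q)$ in the chart at $Q'$ has columns
$-(H_Q-\mu_i)^{-1}Q'^\perp\dot Hw_i$. The inverses are taken on $\im Q'^\perp$, where
they are bounded and have dense range. So it suffices to show that the real-linear
map $X\mapsto Q'^\perp\dot HW$ has dense range in $(\im Q'^\perp)^n$.

Let $Y\in(\im Q'^\perp)^n$ be orthogonal to this range, and put $\Xi=YW^*+WY^*$.
By~\eqref{eq:Hdot},
\[
  0=\re\Tr(Y^*\dot HW)=-\re\Tr(X^*D_Q\Xi MV)\qquad\text{for all }X\in\mc H^n.
\]
Thus $D_Q\Xi MV=0$. Since $\ker D_Q=\im Q$, we get $\Xi MV=VZ$, where
$Z=V^*M\Xi MV$ is Hermitian. Substituting $\Xi=Q'\Xi+\Xi Q'$ into this formula for
$Z$ gives
\[
  Z=GZ+ZG^*.
\]
The map $Z\mapsto GZ+ZG^*$ has eigenvalues $\zeta_i+\bar\zeta_j\ne1$, so $Z=0$. Hence
$0=Q'^\perp\Xi MV=Y(W^*MV)$. Finally, $G=(W^*MV)^*(W^*V)$ is invertible, so $Y=0$.
\end{proof}

The next lemma is standard and is proved in Appendix~\ref{app:sig}.

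\begin{lemma}\label{lem:sig}
Fix a Hermitian form on $\mc H$. The $n$-dimensional subspaces on which it is
nondegenerate with a given signature form a path-connected set.
\end{lemma}

\begin{proposition}\label{prop:regular}
The set $\mc O\setminus\mc R$ is thin.
\end{proposition}

\begin{proof}
The open sets
\[
  \mc W_\mu=\{Q\in\mc D:\lambda_n\{H_Q\}<\mu<\lambda_{n+1}\{H_Q\}\},
\]
for rational $\mu<\less$ outside the spectrum of $A$, have union $\mc W$. Fix one
that is nonempty. By Proposition~\ref{prop:gap} and Lemma~\ref{lem:thin}(b), it
suffices to show that $\mc W_\mu$ is connected and contains a point where $\chi\ne0$.

\emph{Step 1: $\mc W_\mu$ is connected.} Put $A_\mu=A-\mu$ and $p=\ind A_\mu<\infty$.
Let $K=LA_\mu^{-1}L$ be the Birman-Schwinger operator, which is bounded and
self-adjoint. For $Y\in\mc H^m$, consider the form
$\ip x{A_\mu x}+2\re\ip x{Ya}+\norm a^2$ on $\dom A\times\KK^m$. Completing the square
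in $a$, or alternatively in $x$, gives
\begin{equation}\label{eq:inertia}
  \ind(A_\mu-YY^*)=p+\ind(I-Y^*A_\mu^{-1}Y).
\end{equation}
It also shows that the two operators in~\eqref{eq:inertia} have kernels of the same
dimension. Take $Y=MV$ with $V^*MV=I$. We find that $Q\in\mc W_\mu$ if and only if
the form
\[
  \beta(v)=\ip{Lv}{(I-K)Lv}
\]
is nondegenerate on $\im Q$, with $n-p$ negative and $p$ positive squares. In
particular $p\le n$. The form $\beta$ does not depend on $Q$, so $\mc W_\mu$ is
connected by Lemma~\ref{lem:sig}.

\emph{Step 2: a special point of $\mc W_\mu$.} Since $L$ is injective with dense
range, $\ind K=\ind A_\mu^{-1}=p$. The spectral subspace of $K$ for $(1,\infty)$ has
dimension at least $n-p$, because $\mc W_\mu$ is nonempty. It is finite-dimensional.
Indeed, if $U$ consists of $m$ orthonormal vectors in it, then~\eqref{eq:inertia}
with $Y=LU$ gives $p+m\le\ind(H-\mu)<\infty$.

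We can therefore choose orthonormal $u_1,\dots,u_n$ with $Ku_i=\kappa_iu_i$, where $p$
of the $\kappa_i$ are negative and the others exceed $1$. Put
$v_i=\kappa_i^{-1}A_\mu^{-1}Lu_i$ and $V=[v_1,\dots,v_n]$. Then $Lv_i=u_i$, so
$V^*MV=I$, and $\beta$ has matrix $\diag(1-\kappa_i)$ in this basis. By Step~1, the
projector $Q$ onto the span of $V$ lies in $\mc W_\mu$. Moreover
$A_\mu v_i=\kappa_i^{-1}Mv_i$, so
\begin{equation}\label{eq:special}
  (\mu-H_Q)V=(M-A_\mu)V=MV\Gamma,\qquad \Gamma=\diag(1-\kappa_i^{-1})\succ0.
\end{equation}

\emph{Step 3: $\chi(Q)\ne0$ at this point.} The operator $(\mu-H_Q)\FF(Q)$ is the
positive part of $\mu-H_Q$. By~\eqref{eq:special}, the matrix $\Gamma G$ is therefore
Hermitian, and
\[
  \Gamma G=V^*(\mu-H_Q)\FF(Q)V\succeq V^*(\mu-H_Q)V=\Gamma.
\]
So $G$ is similar to the Hermitian matrix
$\Gamma^{-1/2}(\Gamma G)\Gamma^{-1/2}\succeq I$. All $\zeta_i$ are real and at least
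$1$, and hence $\chi(Q)\ge1$.
\end{proof}

\subsection{Global convergence}

\begin{proof}[Proof of Theorem~\ref{thm:global}(ii)]
Cover the fixed points that are not solutions by countably many of the neighborhoods
$\mc N_l$ from Lemma~\ref{lem:cone}. Let $S_l$ be the set of starting points of orbits
that never leave $\mc N_l$. The coordinate difference of two points of $S_l$ cannot
lie in the nonempty open cone $\{|\Delta^u|>|\Delta^s|\}$. Otherwise,
by~\eqref{eq:cone}, the two orbits would separate exponentially within a bounded set.
So $S_l$ lies in a Lipschitz hypersurface (see Appendix~\ref{app:thin}).

Define
\[
  \mc E_0=(\mc O\setminus\mc R)\cup\bigcup_lS_l,\qquad
  \mc E_{k+1}=\{Q\in\mc R:\FF(Q)\in\mc E_k\},\qquad \mc E=\bigcup_{k\ge0}\mc E_k.
\]
The set $\mc E_0$ is thin by Proposition~\ref{prop:regular}. By Lemmas~\ref{lem:dense}
and~\ref{lem:thin}(a), so is $\mc E$.

By part~(i), every orbit converges to a fixed point. If the limit is not a solution,
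the orbit eventually stays in some $\mc N_l$, and so it meets $\mc E_0$. Let $k$ be
the first index with $P^{(k)}\in\mc E_0$. All earlier iterates lie in $\mc R$, so
$P^{(0)}\in\mc E_k$.

Finally, if $g>0$ and $P^{(k)}\to P$, then Theorem~\ref{thm:local} applies from some
iterate onward. This gives the rate.
\end{proof}

\section{Convergence from a random initial guess}\label{sec:random}

Now $\dim\mc H<\infty$ and $g>0$, so $\mc O=\mc D$ is compact. Distances are measured
in the Frobenius norm, and $\vol$ is the invariant probability measure on $\mc D$.
Constants depend only on $A,B,n$.

\begin{lemma}\label{lem:length}
Every orbit satisfies $\sum_k\norm{P^{(k)}-P^{(k-1)}}_F\le C$.
\end{lemma}

\begin{proof}
Use the notation of Section~\ref{sec:conv}, and put $\delta_k=f_{k-1}-f_k\ge d_k$ for
$k\ge2$. By~\eqref{eq:D}, $D_Q\succeq\lambda_1\{M\}Q^\perp$, so
$\norm{P^{(k)}-P^{(k-1)}}_F^2\le C\delta_k$.

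The Rayleigh quotient $\theta=\ip{w_i^{(k)}}{Hw_i^{(k)}}$ lies between two consecutive
distinct eigenvalues $\lambda<\lambda'$ of $H$. From $(H-\lambda)(H-\lambda')\succeq0$
we get
\[
  (\theta-\lambda)(\lambda'-\theta)\le\norm{(H-\theta)w_i^{(k)}}^2
  \le\norm{r_i^{(k)}}^2.
\]
By~\eqref{eq:descent}, $f_k$ is therefore within $C\delta_k$ of the finite set of sums
of $n$ eigenvalues of $H$, with repetition allowed.

Fix $a>0$ and consider the indices $k$ with $a<\delta_k\le2a$. The corresponding
values $f_k$ are more than $a$ apart, and they lie within $2Ca$ of that finite set.
So the number of these indices is bounded independently of $a$ and of the orbit.
Since $\delta_k\le2n\norm H$, summing over dyadic $a$ bounds $\sum_k\sqrt{\delta_k}$.
\end{proof}

\begin{lemma}\label{lem:holder}
There is $\alpha\in(0,1]$ such that
$\vol\{Q\in\mc R:\FF(Q)\in S\}\le C\vol(S)^\alpha$ for all Borel sets $S$.
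\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dense}, $\FF|_{\mc R}$ is a local diffeomorphism. It is
semialgebraic, and its absolute Jacobian $\mc J$ is positive, continuous and
semialgebraic. The set $\mc Z=\mc D\setminus\mc R$ is compact and semialgebraic, and it
has positive codimension by Proposition~\ref{prop:regular}. We use three standard
facts.
\begin{itemize}
\item The discrete fibers of a semialgebraic map have uniformly bounded cardinality
\cite[\S9.3]{BCR}.
\item A continuous semialgebraic function on $\mc D\setminus\mc Z$, here $1/\mc J$, is
bounded by $C\dist(\cdot,\mc Z)^{-m}$ for some $m\ge0$. This is a form of
\L ojasiewicz's inequality \cite[\S2.6]{BCR}.
\item A bounded semialgebraic set of dimension $d$ is covered by $O(s^{-d})$ balls of
radius $s\le1$ \cite[Ch.~5]{YC}. Hence $\vol\{\dist(\cdot,\mc Z)\le s\}\le Cs$.
\end{itemize}
Apply the change of variables formula on $\{\dist(\cdot,\mc Z)>s\}$. The volume in
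question is then at most $Cs+Cs^{-m}\vol(S)$ for $0<s\le1$. If $\mc Z$ is empty, this
holds with $m=0$. Optimizing over $s$ gives $\alpha=1/(m+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Almost surely $P^{(0)}\notin\mc E$, and then all iterates lie in $\mc R$. We consider
only such orbits. Let
\[
  \mc K=\{Q:\lambda_n\{H_Q\}\ge\lambda_n+g/2\},\qquad
  \tau=\min\{k:P^{(k)}\notin\mc K\}.
\]
Theorem~\ref{thm:local} applies at time $\tau$ with $\eta\ge g/2$. Since $\mc D$ is
bounded, $\norm{P^{(k)}-P}_F\le C\gamma^{k-\tau}$ for all $k\ge0$. It therefore
suffices to prove that
\begin{equation}\label{eq:tail}
  \vol\{\tau\ge k\}\le Ce^{-ck}\qquad\text{for some }c>0.
\end{equation}

The successor relation is closed, because it is defined by
$\Tr(H_QQ')=\sum_{i\le n}\lambda_i\{H_Q\}$. So the fixed points in $\mc K$ form a
compact set, and this set does not contain $P$. Cover it by finitely many
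neighborhoods $\mc N_l$ from Lemma~\ref{lem:cone}. By compactness there is
$\epsilon>0$ such that, whenever $Q\in\mc K$ has a successor within distance
$\epsilon$, the closed $\epsilon$-ball about $Q$ lies in a single $\mc N_l$.

There are $C_0\ge1$ and $\rho>1$ for which the following hold.
\begin{enumerate}
\item[(1)] The points $Q$ such that $Q,\FF(Q),\dots,\FF^{\ell-1}(Q)$ lie in a single
$\mc N_l$ have volume at most $C_0\rho^{-\ell}$.
\item[(2)] The points $Q$ such that $\FF(Q)\in S$, and $Q$ and $\FF(Q)$ lie in a single
$\mc N_l$, have volume at most $C_0\vol(S)$.
\item[(3)] The points $Q$ such that $\FF(Q)\in S$ have volume at most
$C_0\vol(S)^\alpha$.
\end{enumerate}
For (1), note that by~\eqref{eq:cone} two such points of $\mc N_l$ with the same $E^s$
coordinate are $O(\rho^{-\ell})$ apart, and apply Fubini's theorem. Claim (2) follows
from the bound $|\Delta|\le C|\Delta'|$ in Lemma~\ref{lem:cone}. Claim (3) is
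Lemma~\ref{lem:holder}.

Suppose that $\tau\ge k$. Cut $P^{(0)},\dots,P^{(k-1)}$ into consecutive blocks,
starting a new block whenever an iterate is more than $\epsilon$ from the first point
of the current one. By Lemma~\ref{lem:length}, the number of blocks is at most a
constant $r$. Every block with at least two points lies in a single $\mc N_l$. Let
$\ell_1,\ell_2,\dots$ be the sizes of the blocks, and let $s_j=\sum_{i<j}\ell_i$. There
are at most $(k+1)^r$ possible lists of sizes. Fix one of them.

Choose $\omega\ge1$ with $C_0^{1/\omega}\le\rho^{\alpha^r/2}$. Let $j$ be the last index
with $\ell_j\ge\omega s_j$. It exists because $s_1=0$. We have $s_{j+1}\le2\ell_j$, and
$s_{i+1}\le(1+\omega)s_i$ for $i>j$. Therefore
\[
  k\le2(1+\omega)^r\ell_j.
\]
In particular $\ell_j\ge2$ when $k$ is large. Apply (1) to block $j$, and pull the
resulting set back through the preceding $s_j$ steps. Use (2) for steps within a
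block, and (3) for the fewer than $r$ steps between blocks. The initial guesses with
the given list of sizes then have volume at most
\[
  C_0^{s_j+1}\rho^{-\alpha^r\ell_j}\le C_0\,\rho^{-\alpha^r\ell_j/2}\le C_0e^{-c'k}
\]
for a constant $c'>0$. Summing over the lists proves~\eqref{eq:tail}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:thin}}\label{app:thin}

A Lipschitz hypersurface in a real Hilbert space is the graph of a real Lipschitz
function over a closed hyperplane. A set $S$ lies in one if and only if there is a
nonempty open cone $\mc C$ that contains no difference of two points of $S$. To see
that this is sufficient, take a unit vector $u\in\mc C$. The $u$-component of every
difference is then at most a fixed multiple of its component in $u^\perp$. So $S$ is a
Lipschitz graph over a subset of $u^\perp$, and real Lipschitz functions extend to
all of $u^\perp$. Necessity is clear. Below we work in charts, with such $S$ and
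$\mc C$.

(a) Let $F$ be the map and $x_0$ a point. Choose $u$ with $DF(x_0)u\in\mc C$. There are
open balls $\mc U\ni x_0$, $\mc V\ni u$ and $\mc V'\subset\mc C$ such that
$DF(x)v\in\mc V'$ for all $x\in\mc U$ and $v\in\mc V$. If $x,y\in\mc U$ and $x-y=sv$
with $s>0$ and $v\in\mc V$, then integration along the segment gives
$F(x)-F(y)\in s\mc V'\subset\mc C$. So differences of points of $F^{-1}(S)\cap\mc U$
avoid the cone generated by $\mc V$. Countably many such balls $\mc U$ cover the
domain. The same argument shows that thinness can be checked in any one atlas.

(b) Let $h$ be the function. By analyticity and connectedness, at each zero $x$ there
is a least $m\ge1$ with $D^mh(x)\ne0$. We can then choose $u_1,\dots,u_{m-1}$ from a
fixed countable dense set so that
$\tilde h=\partial_{u_1}\cdots\partial_{u_{m-1}}h$ satisfies $\tilde h(x)=0$ and
$D\tilde h(x)\ne0$. Each of the countably many sets $\{\tilde h=0,\ D\tilde h\ne0\}$
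is thin by (a), since $\{0\}$ is thin in $\mathbb R$.

(c) Lipschitz hypersurfaces are closed and nowhere dense, so the first claim follows
from Baire's theorem. Let $\xi$ be a nondegenerate Gaussian vector, meaning that its
real covariance operator $\Sigma$ is injective. Then $\Sigma$ has dense range, so we
can choose $u=\Sigma a\in\mc C$. The vector $\xi-u\ip a\xi/\ip au$ is independent of
the nondegenerate Gaussian variable $\ip a\xi$. Every line parallel to $u$ meets the
closure of $S$ at most once. Hence $\xi\notin S$ almost surely.

For the last claim, the linearly dependent $n$-tuples form a thin subset of $\mc H^n$
by (b). On the remaining tuples, the map to $\mc D$ is a submersion, so (a) applies.
\qed

\section{Proof of Lemma~\ref{lem:sig}}\label{app:sig}

Any two of the subspaces lie in a common finite-dimensional space $\mc X$. Choose
coordinates $\mc X=\mc X_+\oplus\mc X_-\oplus\mc X_0$ in which the form is
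$|x_+|^2-|x_-|^2$. Let $\mc V$ be either of the two subspaces.

Scaling the coordinate $x_0$ down to zero preserves the form. Since the form is
nondegenerate on $\mc V$, the scaling is injective on $\mc V$. So we may assume that
$\mc V\subset\mc X_+\oplus\mc X_-$.

Take a basis of $\mc V$ that is orthogonal for the form, and extend it to such a basis
of $\mc X_+\oplus\mc X_-$. The positive basis vectors span the graph of a map
$Z:\mc X_+\to\mc X_-$ with $\norm Z<1$. The negative ones span its orthogonal
complement for the form, which is the graph of $Z^*$. Hence
\[
  \mc V=\{x+Zx:x\in\mc V_+\}\oplus\{y+Z^*y:y\in\mc V_-\}
\]
for some subspaces $\mc V_\pm\subset\mc X_\pm$. Replacing $Z$ by $sZ$, with $s$
decreasing from $1$ to $0$, deforms $\mc V$ into $\mc V_+\oplus\mc V_-$ without
changing the signature. The signature determines $\dim\mc V_\pm$, and the
Grassmannians of $\mc X_\pm$ are path-connected. \qed

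\end{document}
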